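\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks

\newcommand{\me}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ind}{\mathrm{1}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tG}{\widetilde{G}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{An Exact Law of Iterated Logarithm for Multi-Agent\\
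Reinforcement Learning over Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many algorithms in Multi-Agent Reinforcement Learning (MARL) are distributed stochastic approximation schemes. Thoppe and Kumar bounded their error by $C\sqrt{\alpha_n\ln t_n}$ on almost every convergent path, where $\alpha_n$ is the stepsize, $t_n$ is the sum of the stepsizes, and $C$ is unspecified. We find the exact behavior: the limit points of the normalized error form an explicit ellipsoid. Our result also allows agent-dependent Jacobians, Markovian data, and random gossip matrices that are only row stochastic. Their restriction linking the stepsize to the noise moments is replaced by a pathwise criterion, which also gives the rate when the iterated logarithm law fails. For IID noise, we obtain a necessary and sufficient moment condition. As an application, we compute the exact almost sure rate and constant of distributed TD(0) with Markovian sampling and stepsize of order $n^{-\gamma}$, $\gamma\in(0,1]$. The constant shows when randomness in the network slows learning.
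\end{abstract}

\section{Introduction}
\label{s:intro}

When a team of agents learns from one long stream of experience, how far from the answer can it still stray late in the run? A mean square bound or a Central Limit Theorem (CLT) describes the error at a typical time. The largest recurring errors along the run are described by a Law of Iterated Logarithm (LIL). This paper determines them for the Distributed Stochastic Approximation (DSA) schemes used in Multi-Agent Reinforcement Learning (MARL).

In such a scheme, each of $m$ agents holds an estimate in $\Real^d$. At every step it averages the estimates it hears from its neighbors and adds a correction computed from its own data. Let $x_n\in\Real^{m\times d}$ have the estimate $x_n(i)$ of agent $i$ as its $i$-th row.\footnote{Vectors are rows, $'$ is the transpose, and $\ones=(1,\dots,1)\in\Real^m$. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a $d\times d$ matrix. For $x\in\Real^{m\times d}$, we put $\|x\|=\max_i|x(i)|$. The letter $C$ denotes a positive deterministic constant that may change between occurrences. Constants implicit in $O(\cdot)$ may depend on the sample path.} We study
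\begin{equation}
\label{e:DSA}
x_{n+1}=W(Y_n)x_n+\alpha_n\,[\,h(x_n,Y_n)+M_{n+1}\,],\qquad n\ge0 .
\end{equation}
Here $(Y_n)$ is a Markov chain that records the data and the state of the communication links, $W(Y_n)$ is a row stochastic gossip matrix, $\alpha_n$ is the stepsize, and $(M_n)$ is martingale difference noise. The links and the data may be correlated. For large $n$, put
\[
t_n=\sum_{k<n}\alpha_k,\qquad r_n=\sqrt{2\alpha_n\ln t_n}.
\]

\textbf{Related Work}: The earlier results fall into i.) distributed and ii.) single-agent ones.

Our starting point is the theorem of Thoppe and Kumar \cite{TK}. They consider \eqref{e:DSA} without the chain $(Y_n)$ and show that $\limsup\|x_n-x_*\|/r_n\le C$ a.s.\ on $\{x_n\to x_*\}$. They identify no constant and give no lower bound. Their agents share one scaling matrix, and a stepsize $n^{-\gamma}$ requires noise moments of an order $b>2/\gamma$. They list agent-dependent scaling matrices and time-varying gossip as open directions. Random row stochastic gossip has been analyzed in other modes of convergence. Morral, Bianchi and Fort \cite{MBF} prove a CLT for $\gamma>1/2$, and they discovered that such gossip can inflate the asymptotic covariance. Lin, Gupta and Liu \cite{LGL} give finite-time bounds for linear schemes with Markovian noise, assuming that the absolute probability sequence of the gossip matrices converges. For random gossip it typically does not. Finite-time bounds for distributed TD(0) appear in \cite{DMR}.

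For one agent, the upper bound generalized in \cite{TK} is due to Pelletier \cite{P}. Exact laws were proved by Gaposhkin and Krasulina \cite{GK} and by Koval and Schwabe \cite{KS}. Mokkadem and Pelletier \cite{MP} obtained the ellipsoid of limit points for martingale noise. Almost sure rates under dependent noise are studied in \cite{R,T}. Recently, Liu, Xie and Zhang \cite{LXZ}, improving on \cite{QXLZ}, showed for Markovian noise and $\gamma\in(1/2,1)$ that the squared error is a.s.\ $o(n^{-c})$ for each $c<2\gamma-1$. Their drift is contractive but need not be differentiable. The effect of noise moments on convergence itself is studied in \cite{NNNM}. For IID sums, the sharp moment conditions are classical: see Strassen \cite{S} for the LIL and Lai \cite{L} for sums over windows of length $n^\gamma$.

\textbf{Key Contributions}:
\begin{enumerate}[leftmargin=*]
\item \textbf{Exact LIL}: The limit points of $(x_n-x_*)/r_n$ form an explicit ellipsoid. This gives the best constant in \cite{TK} and a matching lower bound. We know of no earlier exact LIL for gossip-based DSA.
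\item \textbf{Gossip, Drift and Data}: The gossip matrices may be random, the Jacobians may differ between agents, and the data may be Markovian. Differentiability at the limit point is enough. Our assumptions contain those of \cite{TK}.
\item \textbf{Moments and Stepsizes}: We remove the condition $\gamma>2/b$. On almost every convergent path, the error is $O(r_n)$ if and only if $\alpha_nM_{n+1}$ is, and the same holds for every larger regularly varying rate. For IID noise, this yields a necessary and sufficient moment condition for the LIL.
\item \textbf{MARL Application}: For distributed TD(0) run along trajectories over a random network, we prove convergence and the exact LIL, with no projection or stability assumption.
\end{enumerate}

\textbf{Contents}: Section~\ref{s:main} gives the assumptions and the main theorem, and Section~\ref{s:TD} applies it to TD(0). Section~\ref{s:proof} derives the theorem from several lemmas. Section~\ref{s:disc} discusses what remains open. The longer proofs are in the appendix.

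\section{Assumptions and Main Result}
\label{s:main}

The sequences $(x_n)$, $(Y_n)$ and $(M_n)$ are adapted to a filtration $(\cF_n)$, and all maps are measurable. Given $\cF_n$ and $M_{n+1}$, the state $Y_{n+1}$ has law $P(Y_n,\cdot)$ for a fixed Markov kernel $P$. We write $\E_y$ and $\E_\mu$ for the chain started from a point $y$ or a law $\mu$. Put
\[
W_n=W(Y_n),\qquad W_{k,l}=W_{l-1}\cdots W_k,\qquad W_{k,k}=\Id .
\]
The Dobrushin coefficient of a stochastic matrix is $\tau(W)=\frac12\max_{i,j}\sum_s|W_{is}-W_{js}|$.

\begin{enumerate}[leftmargin=*,label=$\cA_{\arabic*}$.]
\item \textbf{Property of the Gossip Process}: \emph{The kernel $P$ has an invariant law $\mu$, and $k^{-1}\sum_{j<k}P^j(y,\cdot)\to\mu$ in total variation, uniformly in $y$. Each $W(y)$ is row stochastic, and $\sup_y\E_y\tau(W_{0,k})<1$ for some $k$.}
\end{enumerate}

The first condition covers IID sequences, uniformly ergodic chains, and all finite irreducible chains, even periodic ones. The second allows the graph to be disconnected at every single step. By Lemma~\ref{l:gossip}, there are random probability vectors $\pi_n$ such that, a.s.,
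\begin{equation}
\label{e:pi}
\lim_{l\to\infty}W_{n,l}=\ones'\pi_n,\qquad \pi_n=\pi_{n+1}W_n .
\end{equation}
This is Kolmogorov's absolute probability sequence. The entry $\pi_n(i)$ is the eventual influence of agent $i$'s estimate at time $n$, so it depends on the \emph{future} of the chain.

Fix a deterministic $m\times m$ matrix $\Pi$ with $\pi_n\Pi=\pi_n$ a.s.\ for all $n$. The choice $\Pi=\Id$ is always allowed. If one probability vector $\pi$ satisfies $\pi W(y)=\pi$ for all $y$, then $\pi_n=\pi$ and we may take $\Pi=\ones'\pi$.

\begin{enumerate}[leftmargin=*,label=$\cA_{\arabic*}$.,start=2]
\item \textbf{Nature of $h$ near $x_*$}: \emph{For $x$ in a neighborhood of a point $x_*=\ones'\theta_*$,
\begin{equation}
\label{e:h}
h(x,y)=B(y)-D_y(x-x_*)+f(x,y),\qquad \sup_y\|\Pi f(x,y)\|=o(\|x-x_*\|).
\end{equation}
Here $B(y)=h(x_*,y)$, each $D_y$ is a linear map on $\Real^{m\times d}$, and $B$, $D$ and $f$ are uniformly bounded. Further, $\E_\mu[\pi_1B(Y_0)]=0$. The matrix $A\in\Real^{d\times d}$ defined by
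\[
zA=\E_\mu[\pi_1D_{Y_0}(\ones'z)],\qquad z\in\Real^d,
\]
satisfies $\lambda_{\min}:=\min\{\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }A\}>0$.}
\end{enumerate}

Only this averaged matrix has to be stable. The individual agents may have different, and even unstable, Jacobians. We call $h$ \emph{affine} if \eqref{e:h} holds for all $x$ with $f=0$.

\begin{enumerate}[leftmargin=*,label=$\cA_{\arabic*}$.,start=3]
\item \textbf{Stepsize Behavior}: \emph{The sequence $(\alpha_n)$ is positive, nonincreasing, and of one of two types.}
\begin{enumerate}[label=(\alph*)]
\item \emph{Type $1$: $n\alpha_n\to a\in(1/(2\lambda_{\min}),\infty)$. We then set $\gamma=1$ and $\zeta=1/(2a)$.}
\item \emph{Type $\gamma$: $(\alpha_n)$ varies regularly with index $-\gamma$, where $0<\gamma<1$. We then set $\zeta=0$.}
\end{enumerate}
\item \textbf{Noise Attributes}: \emph{Let $\hM_n=\Pi M_n$. Condition (a) holds a.s., and (b)--(d) hold a.s.\ on an event $\Omega_0$.}
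\begin{enumerate}[label=(\alph*)]
\item $\E[M_{n+1}|\cF_n]=0$.
\item \emph{At least one of the sequences $\|M_{n+1}-\hM_{n+1}\|$ and $\E[\|M_{n+1}-\hM_{n+1}\|\,|\cF_n]$ is bounded.}
\item \emph{For some bounded nonrandom functions $S_{ij}$ and all agents $i,j$,}
\[
\E[\hM_{n+1}(i)'\hM_{n+1}(j)|\cF_n]-S_{ij}(Y_n)\to0 .
\]
\item \emph{There are a finite random $K$ and a random variable $Z\ge0$ such that
\[
\Pr(\|\hM_{n+1}\|>s\,|\cF_n)\le K\,\Pr(Z>s)\quad\text{for all }n\text{ and }s\ge0 .
\]
For Type $1$, $\E Z^2<\infty$. For Type $\gamma$, $\E Z^b<\infty$ for some $b>2$.}
\end{enumerate}
\end{enumerate}

No relation between $b$ and $\gamma$ is imposed. To describe the ellipsoid, let $G_k=\pi_{k+1}B(Y_k)$ and $\Gamma=\Gamma_Y+\Gamma_M$, where
\begin{equation}
\label{e:Gamma}
\Gamma_Y=\lim_{\ell\to\infty}\frac1\ell\,\E_\mu\Big[\Big(\sum_{k<\ell}G_k\Big)'\Big(\sum_{k<\ell}G_k\Big)\Big],
\qquad
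\Gamma_M=\E_\mu\sum_{i,j}\pi_1(i)\pi_1(j)S_{ij}(Y_0).
\end{equation}
The limit exists, as shown in Appendix~\ref{a:noise}. Define
\[
\Sigma=\int_0^\infty \me^{-s(A-\zeta\Id)'}\,\Gamma\,\me^{-s(A-\zeta\Id)}\,ds,
\qquad
\cK(\Sigma)=\{u\Sigma^{1/2}:|u|\le1\}.
\]
Thus $\Sigma$ solves $(A-\zeta\Id)'\Sigma+\Sigma(A-\zeta\Id)=\Gamma$. It may be singular. Finally, let $\cE=\{x_n\to x_*\}$ and, for a positive sequence $w=(w_n)$,
\[
J_w=\limsup_{n\to\infty}\frac{\alpha_n\|M_{n+1}\|}{w_n}.
\]

\begin{theorem}[\textbf{Main Result: Exact Law of Iterated Logarithm}]
\label{t:main}
Under $\cA_1,\dots,\cA_4$, there is a deterministic constant $C$ such that the following statements hold a.s.\ on $\Omega_0$.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=*]
\item If $\cE$ occurs and $J_r=0$, then $(x_n-x_*)/r_n$ is bounded, and its set of limit points is $\{\ones'v:v\in\cK(\Sigma)\}$. In particular, for every agent $i$,
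\[
\limsup_{n\to\infty}\frac{|x_n(i)-\theta_*|}{\sqrt{2\alpha_n\ln t_n}}=|\Sigma|^{1/2}.
\]
\item If $\cE$ occurs, then for every regularly varying $w$ with $w_n\ge r_n$ eventually,
\[
\frac{J_w}{2}\ \le\ \limsup_{n\to\infty}\frac{\|x_n-x_*\|}{w_n}\ \le\ |\Sigma|^{1/2}\limsup_{n\to\infty}\frac{r_n}{w_n}+CJ_w .
\]
\item If $h$ is affine, then $\cE$ occurs if and only if $\alpha_nM_{n+1}\to0$.
\end{enumerate}
\end{theorem}

For IID noise, we can say exactly when the LIL holds.

\begin{corollary}[\textbf{Necessary and Sufficient Moments}]
\label{c:iid}
Let $Y_0\sim\mu$, and let $\Pi$ be the orthogonal projection onto the span of the support of $\pi_0$. Assume $\cA_1,\cA_2,\cA_3$ with $\alpha_n\sim an^{-\gamma}$. Let $(M_n)$ be IID, integrable, centered, and independent of $(x_0,(Y_n))$, and use the natural filtration. Consider the condition
\begin{equation}
\label{e:moment}
\begin{cases}
\E\big[\|M_1\|^{2/\gamma}/\ln^{1/\gamma}(3+\|M_1\|)\big]<\infty, & \gamma<1,\\[1mm]
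\E\big[\|M_1\|^{2}/\ln\ln(3+\|M_1\|)\big]<\infty\ \text{ and }\ \E\|\Pi M_1\|^2<\infty, & \gamma=1 .
\end{cases}
\end{equation}
If \eqref{e:moment} holds, the conclusion of Theorem~\ref{t:main}\textnormal{(i)} holds a.s.\ on $\cE$. If it fails, then $\limsup\|x_n-x_*\|/r_n=\infty$ a.s.
\end{corollary}

For $\gamma<1$, \eqref{e:moment} is the condition that Lai \cite{L} found for delayed sums.

\begin{remark}[Comparison with \cite{TK}]
In the setting of \cite{TK}, take a one-point state space, $\Pi=\ones'\pi$ and $\Omega_0=\cE$. Their drift condition gives \eqref{e:h} with $D(x)=\ones'\pi xA$. Their vanishing Type $\gamma$ stepsizes vary regularly by Karamata's theorem. Their noise conditions give $\cA_4$, with $\Pr(Z>s)=\min(1,s^{-b})$ by Markov's inequality; this $Z$ has all moments of order below $b$. Their condition $\gamma b>2$ gives $\sum\alpha_n^{b/2}<\infty$, so $J_r=0$ on $\cE$ by the conditional Borel--Cantelli lemma. Part (i) therefore contains their theorem. In their normalization and operator norm, it shows that the upper limit \emph{equals} $\sqrt{2m|\Sigma|}$.
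\end{remark}

\begin{remark}[Beyond $\gamma>2/b$]
Let $\alpha_n\sim an^{-\gamma}$ and $\Pr(\|M_{n+1}\|>s|\cF_n)\le Ks^{-b}$ with $b>2$. Then $\|M_{n+1}\|=o(n^{1/b}\ln^cn)$ for every $c>1/b$, in particular for $c=1/2$. So the exact LIL still holds at $\gamma=2/b$. For $1/b<\gamma<2/b$, part (ii) gives
\[
\|x_n-x_*\|=o(n^{1/b-\gamma}\ln^cn)\quad\text{on $\cE$, for every }c>1/b .
\]
For IID noise with tails of exact order $s^{-b}$, the lower bound in (ii) shows that the ratio is unbounded at $c=1/b$.
\end{remark}

\begin{remark}[Effect of the Network]
If the matrices $W(y)$ share a stationary vector $\pi$, then $\Sigma$ depends on them only through $\pi$. Otherwise, gossip can create fluctuations by itself. Take $m=2$, $d=1$, $M_n=0$, a Type $\gamma$ stepsize, and $h(x)=B-x$ with $B=(1,-1)'$. Let IID fair signs $Y_n$ decide which agent transmits:
\[
W(+1)=\begin{pmatrix}1&0\\ 1/2&1/2\end{pmatrix},\qquad
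W(-1)=\begin{pmatrix}1/2&1/2\\ 0&1\end{pmatrix}.
\]
Since $W_kB=(B+Y_k\ones')/2$, \eqref{e:pi} gives $G_k=\sum_{j\ge1}2^{-j}Y_{k+j}$. Hence $\Gamma=A=1$ and $\limsup|x_n(i)|/\sqrt{\alpha_n\ln t_n}=1$ a.s. If $W_n$ is replaced by its doubly stochastic mean, this upper limit is $0$. This is the pathwise counterpart of the covariance inflation found in \cite{MBF}.
\end{remark}

\section{Application to Reinforcement Learning}
\label{s:TD}

We now treat policy evaluation by distributed TD(0) with linear function approximation.

\textbf{Setup}: Agent $i$ observes transitions $(s^i_n,a^i_n,s^i_{n+1})$ of a finite Markov decision process under a fixed policy. The induced state chain is irreducible and aperiodic. The agents may all see one common trajectory, or they may see independent trajectories with different transition laws. Agent $i$ receives the reward $\mathcal R_i(s^i_n,a^i_n,s^i_{n+1})+\nu_{n+1}(i)$, where the vectors $\nu_n\in\Real^m$ are IID and centered. The gossip matrix is a function of a finite irreducible chain $(\omega_n)$ and meets the contraction condition in $\cA_1$. The initial point, the trajectories, $(\nu_n)$ and $(\omega_n)$ are independent.

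\textbf{Objective and Algorithm}: Let $\beta\in(0,1)$ be the discount factor, and let the features $\phi(s)\in\Real^d$ span $\Real^d$. The agents look for a common $\theta$ such that $\phi(s)\theta'$ approximates the value of $s$. With $\alpha_n=a(n+1)^{-\gamma}$, they run
\[
\theta_{n+1}(i)=\sum_jW_{ij}(\omega_n)\theta_n(j)+\alpha_n\big[B_n(i)-\theta_n(i)A^i_n+\nu_{n+1}(i)\phi(s^i_n)\big],
\]
where $B_n(i)=\mathcal R_i(s^i_n,a^i_n,s^i_{n+1})\phi(s^i_n)$ and $A^i_n=(\phi(s^i_n)-\beta\phi(s^i_{n+1}))'\phi(s^i_n)$.

\textbf{Analysis}: Let $Y_n$ consist of $\omega_n$ and the current transitions. This is a product of independent finite irreducible chains, at most one of which is periodic. It is therefore irreducible, and $\cA_1$ holds.

Let $\bar A^i$ and $\bar B(i)$ be the stationary means of $A^i_n$ and $B_n(i)$, and put $p=\E_\mu\pi_1$. Since $\pi_1$ depends on the links only, the quantities in $\cA_2$ are
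\[
A=\sum_ip_i\bar A^i,\qquad \theta_*=\Big(\sum_ip_i\bar B(i)\Big)A^{-1}.
\]
We have $z\bar A^iz'>0$ for $z\ne0$ \cite{TV}. So $\cA_2$ holds with $\Pi=\Id$, and $h$ is affine. Now assume one of the following:
\begin{itemize}[leftmargin=*]
\item $\gamma<1$ and $\E[|\nu_1|^{2/\gamma}/\ln^{1/\gamma}(3+|\nu_1|)]<\infty$;
\item $\gamma=1$, $2a\lambda_{\min}>1$ and $\E|\nu_1|^2<\infty$.
\end{itemize}
Then $\cA_3$ holds. So does $\cA_4$, on the whole space, with $M_{n+1}(i)=\nu_{n+1}(i)\phi(s^i_n)$, $Z=C|\nu_1|$ and $S_{ij}(Y_n)=\E[\nu_1(i)\nu_1(j)]\phi(s_n^i)'\phi(s_n^j)$. The first paragraph of Appendix~\ref{a:iid}, applied to $(\nu_n)$, gives $J_r=0$. By parts (iii) and (i) of Theorem~\ref{t:main}, the iterates converge a.s.\ from any initial point, and for every agent, a.s.,
\[
\limsup_{n\to\infty}\frac{|\theta_n(i)-\theta_*|}{\sqrt{n^{-\gamma}\ln n}}=\sqrt{2a(1-\gamma)|\Sigma|}\quad(\gamma<1),\qquad
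\limsup_{n\to\infty}\frac{|\theta_n(i)-\theta_*|}{\sqrt{n^{-1}\ln\ln n}}=\sqrt{2a|\Sigma|}\quad(\gamma=1).
\]

\section{Theoretical Analysis: Proof of the Main Result}
\label{s:proof}

As in \cite{TK}, we separate an agreement error from a disagreement error. In place of their fixed vector $\pi$ we use $\pi_n$, a device familiar from distributed computation \cite{TBA,LGL}. Put
\[
e_n=x_n-x_*,\qquad z_n=\pi_ne_n,\qquad \osc(x)=\max_{i,j}|x(i)-x(j)| .
\]
Since $\pi_n$ is a probability vector,
\begin{equation}
\label{e:split}
\|e_n-\ones'z_n\|\le\osc(x_n).
\end{equation}
The difficulty is that $z_n$ is not adapted and $\pi_n$ need not converge. We therefore confine the probabilistic arguments to the noise and treat the recursion for $z_n$ path by path.

On a given sample path, call a sequence $w$ \emph{admissible} in either of two cases:
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item $\cE$ occurs, $w$ is regularly varying, and $w_n\ge r_n$ eventually;
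\item $h$ is affine and $w_n=1+\max_{k\le n}\|e_k\|$.
\end{enumerate}
Fix $\lambda\in(\zeta,\lambda_{\min})$. In both cases, $w_n\ge r_n$ eventually and
\begin{equation}
\label{e:gauge}
w_k\le2\me^{\lambda(t_l-t_k)}w_l\qquad\text{for all large $k$ and all $l\ge k$.}
\end{equation}
In case (II), this is clear. For regularly varying $w\ge r$, Potter's bounds give $w_k/w_l\le2(l/k)^{\gamma/2+\delta}$ for any $\delta>0$ and large $k$. Also, $t_l-t_k\ge(\inf_{j\ge k}j\alpha_j)\ln(l/k)$ and $\lambda\liminf j\alpha_j>\gamma/2$, which proves \eqref{e:gauge}.

\begin{lemma}[Agreement Error]
\label{l:agree}
There is a random sequence $(\psi_n)$ such that, a.s.\ on $\Omega_0$, $\psi_n/r_n$ is bounded, its set of limit points is $\cK(\Sigma)$, and $\limsup|z_n-\psi_n|/w_n\le CJ_w$ for every admissible $w$.
\end{lemma}

\begin{lemma}[Disagreement Error]
\label{l:disagree}
Almost surely on $\Omega_0$, $\limsup\osc(x_n)/w_n\le CJ_w$ for every admissible $w$.
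\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By \eqref{e:split} and the two lemmas, every admissible $w$ satisfies
\begin{equation}
\label{e:approx}
\limsup_{n\to\infty}\|e_n-\ones'\psi_n\|/w_n\le CJ_w .
\end{equation}
This gives the upper bound in (ii), and with $w=r$ it gives (i). Next, $W_nx_*=x_*$ and $\|W_ne_n\|\le\|e_n\|$, so
\begin{equation}
\label{e:jump}
\alpha_n\|M_{n+1}\|\le\|e_{n+1}\|+\|e_n\|+\alpha_n\|h(x_n,Y_n)\| .
\end{equation}
On $\cE$, the last term is $O(\alpha_n)=o(r_n)$. Since $w_{n+1}/w_n\to1$ for regularly varying $w$, the lower bound in (ii) follows. So does the ``only if'' part of (iii).

Finally, let $h$ be affine and $\alpha_nM_{n+1}\to0$. Take $w$ as in (II). Then $J_w=0$ and $\psi_n\to0$, so \eqref{e:approx} gives $\|e_n\|=o(w_n)$. If $w$ were unbounded, we would have $w_n=1+\|e_n\|\to\infty$ along a subsequence, a contradiction. Hence $w$ is bounded and $e_n\to0$.
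\end{proof}

\subsection{Bound on agreement error}

For $T>0$, let $n[T]=\min\{l\ge n:t_l\ge t_n+T\}$. We measure a sequence $v=(v_n)$ of vectors or matrices by its sums over windows:
\[
[v]_w=\limsup_{n\to\infty}\ \max_{n\le l\le n[1]}\ \frac1{w_l}\Big|\sum_{k=n}^{l-1}\alpha_kv_k\Big| .
\]
We write $[v]_1$ when $w\equiv1$. This quantity is subadditive in $v$. For admissible $w$, we have $[v]_w\le[v]_r$ and, by \eqref{e:gauge}, $[v]_w\le C\limsup|v_n|/w_n$.

Define the uniformly bounded matrices $A_n$ by $zA_n=\pi_{n+1}D_{Y_n}(\ones'z)$. Call an $\Real^d$-valued martingale difference sequence $(\epsilon_n)$ \emph{tame} if $|\epsilon_{n+1}|\le\kappa_n$, where $\kappa_n$ is $\cF_n$-measurable and a.s.\ $\kappa_n\le\ln^4n$ eventually. Write $V_n=\E[\epsilon_{n+1}'\epsilon_{n+1}|\cF_n]$.

The first lemma replaces the anticipating, possibly heavy-tailed noise by a tame sequence. The second gives the exact LIL for a tame sequence. The third is deterministic.

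\begin{lemma}
\label{l:noise}
There is a tame sequence $(\epsilon_n)$ such that, a.s.\ on $\Omega_0$,
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $[(A_n-A)]_1=0$;
\item $[(V_n-\Gamma)]_1=0$;
\item the sequence $\eta_n=\pi_{n+1}(B(Y_n)+M_{n+1})-\epsilon_{n+1}$ has $[\eta]_w\le CJ_w$ for every admissible $w$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{l:LIL}
Let $(\epsilon_n)$ be tame, $\psi_0=0$, and $\psi_{n+1}=\psi_n\me^{-\alpha_nA}+\alpha_n\epsilon_{n+1}$. Almost surely on $\{[(V_n-\Gamma)]_1=0\}$, the sequence $\psi_n/r_n$ is bounded, its set of limit points is $\cK(\Sigma)$, and
\begin{equation}
\label{e:equi}
\limsup_{n\to\infty}\ \max_{n\le l\le n[\delta]}|\psi_l-\psi_n|/r_n\le C\sqrt\delta\qquad\text{for all }\delta\in(0,1].
\end{equation}
\end{lemma}

\begin{lemma}
\label{l:stab}
Suppose $\limsup|\tA_n|\le C_0$ and $[(\tA_n-A)]_1=0$, and let $w$ satisfy \eqref{e:gauge}. If $\Delta_{n+1}=\Delta_n(\Id-\alpha_n\tA_n)+\alpha_nv_n$, then $\limsup|\Delta_n|/w_n\le C[v]_w$, where $C$ depends only on $A$, $\lambda$ and $C_0$.
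\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:agree}]
Take $\epsilon_n$ from Lemma~\ref{l:noise} and $\psi_n$ from Lemma~\ref{l:LIL}. Only the bound on $z_n-\psi_n$ needs proof. By \eqref{e:DSA}, \eqref{e:pi} and \eqref{e:h}, for large $n$,
\begin{equation}
\label{e:z}
z_{n+1}=z_n+\alpha_n\big[\pi_{n+1}(B(Y_n)+M_{n+1})-z_nA_n-\pi_{n+1}D_{Y_n}(e_n-\ones'z_n)+\varrho_n\big],
\end{equation}
where $\varrho_n=\pi_{n+1}\Pi f(x_n,Y_n)$. In both cases (I) and (II), $|\varrho_n|\le o(1)(|z_n|+\osc(x_n))$.

If $|z_n|>\osc(x_n)$, put $E_n=z_n'\varrho_n/|z_n|^2$, so that $\varrho_n=z_nE_n$. Otherwise put $E_n=0$. Then $E_n\to0$ and $|\varrho_n-z_nE_n|\le o(1)\osc(x_n)$. With $\tA_n=A_n-E_n$, we obtain
\[
z_{n+1}=z_n(\Id-\alpha_n\tA_n)+\alpha_n(\epsilon_{n+1}+v_n),\qquad |v_n-\eta_n|\le C\osc(x_n)\ \text{ eventually}.
\]
Lemmas~\ref{l:noise} and \ref{l:disagree} give $[(\tA_n-A)]_1=0$ and $[v]_w\le CJ_w$. The difference $\Delta_n=z_n-\psi_n$ obeys
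\[
\Delta_{n+1}=\Delta_n(\Id-\alpha_n\tA_n)+\alpha_n\big[v_n+\psi_n(A-\tA_n)+O(\alpha_nr_n)\big].
\]
By Lemma~\ref{l:stab}, it remains to check that $[(\psi_n(A-\tA_n))]_r=0$.

For $l\le n[1]$, cut $[n,l)$ into at most $1+1/\delta$ pieces of the form $[p,\min(p[\delta],l))$. On each piece, replace $\psi_k$ by $\psi_p$. By \eqref{e:equi}, this changes $\sum_{k=n}^{l-1}\alpha_k\psi_k(A-\tA_k)$ by at most $C\sqrt\delta\,r_n$ for large $n$. After the replacement, each piece contributes $O(r_n)\,o(1)$. Here we used that $r_k/r_n$ is bounded above and below on the window; see \eqref{e:window}. Now let $\delta\downarrow0$.
\end{proof}

\subsection{Bound on disagreement error}

Two facts control the disagreement. Gossip forgets its past within $q_n=\lceil\ln^2n\rceil$ steps, and only boundedly many large noise terms fall in such a stretch.

\begin{lemma}
\label{l:gossip}
Under $\cA_1$, there is $\rho\in(0,1)$ with $\E[\tau(W_{n,n+l})|\cF_n]\le C\rho^l$. Almost surely, \eqref{e:pi} holds, $\pi_k$ lies in the convex hull of the rows of $W_{k,l}$ for all $l\ge k$, and $\tau(W_{n-q_n,n})\le n^{-2}$ eventually.
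\end{lemma}

\begin{proof}
The coefficient $\tau$ is submultiplicative and at most $1$. Splitting $W_{n,n+l}$ into blocks of the length $k$ given by $\cA_1$ and conditioning successively proves the first claim. The rows of $W_{n,l+1}=W_lW_{n,l}$ are convex combinations of the rows of $W_{n,l}$. Their convex hulls are thus nested. The $\ell^1$ diameter of the hull is $2\tau(W_{n,l})$, which decreases to $0$ a.s. So the hulls shrink to a point $\pi_n$, and $W_{n,l}=W_{n+1,l}W_n$ gives $\pi_n=\pi_{n+1}W_n$. The last claim follows from Markov's inequality and the Borel--Cantelli lemma, as $\sum n^2\rho^{q_n}<\infty$.
\end{proof}

\begin{lemma}
\label{l:count}
Let $\cG_k\in\cF_{k+1}$ be events, let $I_n$ be deterministic finite intervals of integers, and let $c>0$. Almost surely, if $\sum_{k\in I_n}\Pr(\cG_k|\cF_k)\le n^{-c}$ eventually, then $\sum_{k\in I_n}\ind_{\cG_k}<2/c$ eventually.
\end{lemma}

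\begin{proof}
By successive conditioning, $\prod_{k\in I_n}(1+n^c\ind_{\cG_k})\exp(-n^c\Pr(\cG_k|\cF_k))$ has mean at most $1$. If the first sum is at most $n^{-c}$ and the second is at least $2/c$, this product is at least $n^2/\me$. That event has probability at most $\me/n^2$, which is summable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:disagree}]
Let $I_n=[n-q_n,n)$. On $\Omega_0$, the event $\{\|\hM_{k+1}\|>k^{\gamma/4}\}$ has conditional probability $O(k^{-\gamma/4})$. By $\cA_4$(b), the events $\{\|M_{k+1}-\hM_{k+1}\|>k^{\gamma/4}\}$ either obey the same bound or occur finitely often. Lemma~\ref{l:count} with $c=\gamma/5$ shows that, eventually, at most $20/\gamma$ indices $k\in I_n$ have $\|M_{k+1}\|>2k^{\gamma/4}$.

Unroll \eqref{e:DSA} over $I_n$, and use $\osc(Wx)\le\tau(W)\osc(x)$ and $\osc(x)\le2\|x\|$. By Lemma~\ref{l:gossip}, for large $n$,
\[
\osc(x_n)\le\frac{2\|e_{n-q_n}\|}{n^2}+2\sum_{k\in I_n}\alpha_k\big(\|h(x_k,Y_k)\|+2k^{\gamma/4}\big)+\frac{40}{\gamma}\max_{k\in I_n}\alpha_k\|M_{k+1}\| .
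\]
Note that $n^{-2}+q_n\alpha_nn^{\gamma/4}=o(r_n)$. The first two terms are therefore $o(r_n)$ in case (I) and $o(r_nw_n)$ in case (II). Either way, they are $o(w_n)$. Since $t_n-t_{n-q_n}\to0$, \eqref{e:gauge} bounds the last term by $(CJ_w+o(1))w_n$.
\end{proof}

\section{Discussion}
\label{s:disc}

The almost sure error of a convergent DSA scheme has two sources. Accumulated small fluctuations fill out an ellipsoid at scale $r_n$, and single large noise terms contribute at scale $\alpha_n\|M_{n+1}\|$. The network enters the ellipsoid through the absolute probability sequence.

Several questions remain. For nonlinear drifts our result, like that of \cite{TK}, holds on the convergence event. The kernel $P$ does not depend on the iterates, which excludes actor-critic methods. We have not treated Type $1$ stepsizes with $2a\lambda_{\min}\le1$. Finally, when $0<J_r<\infty$, which cannot happen for IID noise, we determine the order of the error but not its limit points.

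\appendix
\section{Appendix - Proofs}

\subsection{Auxiliary Facts}

Besides the inequalities of Doob and Azuma--Hoeffding, we use three classical results.
\begin{itemize}[leftmargin=*]
\item \emph{Freedman's inequality} \cite{Fr}. Let a real martingale start at $0$ and have increments bounded by $y$. The probability that it reaches $x>0$ at a time when its predictable variation is at most $v$ is at most $(\me v/(xy))^{x/y}$.
\item \emph{Conditional Borel--Cantelli lemma.} For adapted $X_n\ge0$, the series $\sum X_{n+1}$ converges a.s.\ where $\sum\E[X_{n+1}|\cF_n]$ does. For indicators, the converse also holds.
\item \emph{Kolmogorov's LIL.} If $X_k$ are independent, centered and uniformly bounded, and $n^{-1}\sum_{k\le n}\E X_k^2\to v>0$, then $\limsup|\sum_{k\le n}X_k|/\sqrt{2n\ln\ln n}=\sqrt v$ a.s.
\end{itemize}

Fix $T>0$. For Type $\gamma$, we have $n[T]/n\to1$ because $n\alpha_n\to\infty$. For Type $1$, we have $t_k-t_n=(a+o(1))\ln(k/n)$ uniformly in $k\ge n$. In both cases, $n[T]=O(n)$ and, uniformly for $n\le k\le n[T]$,
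\begin{equation}
\label{e:window}
\alpha_k/\alpha_n=\me^{-2\zeta(t_k-t_n)}+o(1),\qquad r_k/r_n=\me^{-\zeta(t_k-t_n)}+o(1).
\end{equation}
A \emph{$\delta$-grid} is a deterministic sequence with $n_{j+1}=n_j[\delta]$. It satisfies $t_{n_j}\sim j\delta$, and every late window $[n,n[\delta]]$ is covered by two consecutive grid windows. We also need two simple bounds, valid for any fixed $p$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $v_k=R_{k+1}-R_k$ with $R_k=O(\ln^pk)$, then $[v]_r=0$, and hence $[v]_1=0$.

Indeed, summation by parts gives $|\sum_{k=n}^{l-1}\alpha_kv_k|\le2\alpha_n\max_{n\le k\le l}|R_k|$.
\item Let $(v_k)$ be a martingale difference sequence for some filtration. If $|v_k|$ has a predictable bound that is a.s.\ eventually at most $\ln^pk$, then $[v]_1=0$ a.s.

To see this, set $v_k$ to zero when the bound exceeds $\ln^pk$, which alters finitely many terms. We have $\sum_{n\le k<n[1]}\alpha_k^2\ln^{2p}k=o(n^{-\gamma/2})$. By Azuma--Hoeffding, each of the $O(n)$ window sums starting at a large $n$ exceeds $\delta$ with probability at most $C\exp(-\delta^2n^{\gamma/2})$. Apply Borel--Cantelli.
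\end{enumerate}

\subsection{Agreement Error Results: Proof of Lemma~\ref{l:noise}}
\label{a:noise}

We combine the Poisson equation \cite{BMP} with a martingale approximation in the manner of Gordin \cite{Go}. The truncations in Step 5 follow de Acosta \cite{dA} for Type $1$ and Lai \cite{L} for Type $\gamma$.

Let $\cH_n=\cF_n\vee\sigma(Y_k:k\ge0)$. Given $\cF_n$ and $M_{n+1}$, the law of $(Y_{n+1},Y_{n+2},\dots)$ depends only on $Y_n$. So this sequence and $M_{n+1}$ are conditionally independent given $\cF_n$. Equivalently,
\begin{equation}
\label{e:H}
M_{n+1}\text{ has the same conditional law given $\cH_n$ as given $\cF_n$.}
\end{equation}
Every $\pi_k$ is $\cH_0$-measurable. Also, integrating $\cA_4$(d) shows that, on $\Omega_0$,
\begin{equation}
\label{e:UI}
\E[\|\hM_{n+1}\|^p;\|\hM_{n+1}\|>s\,|\cF_n]\le K\,\E[Z^p;Z>s],\qquad p=1,2 .
\end{equation}

\textbf{Step 1: The Poisson equation and $\Gamma_Y$.}
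The function $g(y)=\E_yG_0$ is bounded and $\mu$-centered. By $\cA_1$, for a large $k$ the operator $\bar P=k^{-1}\sum_{j<k}P^j$ has norm at most $1/2$ on bounded $\mu$-centered functions. Write $\Id-\bar P=(\Id-P)Q(P)$ with a polynomial $Q$. Then $\hat g=Q(P)(\Id-\bar P)^{-1}g$ is bounded and solves $\hat g-P\hat g=g$.

Put $\tG_k=G_k-\hat g(Y_k)+\hat g(Y_{k+1})$, so that $\E[\tG_k|\cF_k]=0$. For $k\le n$, both $\pi_k$ and $\E[\pi_k|\cF_n]$ lie in the convex hull of the rows of the $\cF_n$-measurable matrix $W_{k,n}$. Hence, in the $\ell^1$ norm,
\begin{equation}
\label{e:hull}
|\pi_k-\E[\pi_k|\cF_n]|_1\le2\tau(W_{k,n}).
\end{equation}
Let $\Upsilon_j(y)=\E_y[\tG_0'\tG_j]$. For $j\ge1$, \eqref{e:hull} and Lemma~\ref{l:gossip} give
\[
|\Upsilon_j(y)|=\big|\E_y[(\tG_0-\E[\tG_0|\cF_j])'\tG_j]\big|\le C\rho^j .
\]
So $\Upsilon=\Upsilon_0+\sum_{j\ge1}(\Upsilon_j+\Upsilon_j')$ is bounded. The second moment matrix of $\sum_{k<\ell}\tG_k$ under $\E_y$ differs from $\sum_{k<\ell}P^k\Upsilon(y)$ by at most $C$. As $\sum_{k<\ell}(G_k-\tG_k)$ is bounded, $\cA_1$ yields
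\begin{equation}
\label{e:GY}
\frac1\ell\,\E_y\Big[\Big(\sum_{k<\ell}G_k\Big)'\Big(\sum_{k<\ell}G_k\Big)\Big]\longrightarrow\int\Upsilon\,d\mu=\Gamma_Y\quad\text{uniformly in }y .
\end{equation}

\textbf{Step 2: The martingale, and part (a).}
Let $c_n=\ln(n+2)$, and fix $C_1>\sup_y\sum_i\operatorname{tr}S_{ii}(y)$. For an $\cF_{n+1}$-measurable $X$, write $X^\circ=X-\E[X|\cF_n]$. Define
\[
\tM_{n+1}=\ind\{\E[\|\hM_{n+1}\|^2|\cF_n]\le C_1\}\,\big(\hM_{n+1}\ind\{\|\hM_{n+1}\|\le c_n\}\big)^\circ,
\qquad \xi_n=B(Y_n)+\tM_{n+1}.
\]
On $\Omega_0$, the first indicator is eventually $1$. The variables
\[
\delta_n=\max_{i,j}\big|\E[\tM_{n+1}(i)'\tM_{n+1}(j)|\cF_n]-S_{ij}(Y_n)\big|
\]
are bounded by a constant. On $\Omega_0$ they tend to $0$, by $\cA_4$(a), $\cA_4$(c) and \eqref{e:UI}. Now set
\[
N_n=\hat g(Y_n)+\sum_{k<n}\E[\pi_{k+1}|\cF_n]\,\xi_k,\qquad R_n=N_n-\sum_{k<n}\pi_{k+1}\xi_k .
\]
By \eqref{e:H}, $\E[\pi_{n+1}\xi_n|\cF_n]=g(Y_n)$. Since $P\hat g+g=\hat g$, it follows that $(N_n)$ is an $(\cF_n)$-martingale. Its increments are
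\begin{equation}
\label{e:eps}
\epsilon_{n+1}:=N_{n+1}-N_n=\pi_{n+1}\xi_n+R_{n+1}-R_n .
\end{equation}
Let $\Theta_n=1+\sum_{k=1}^n\tau(W_{k,n})$. It is $\cF_n$-measurable, and $\Theta_{n+1}\le\Theta_n+1$. For $k\le n-q_n$ we have $\tau(W_{k,n})\le\tau(W_{n-q_n,n})$, so Lemma~\ref{l:gossip} gives $\Theta_n=O(\ln^2n)$ a.s. By \eqref{e:hull},
\begin{equation}
\label{e:R}
|R_n|+|\epsilon_{n+1}|\le Cc_n\Theta_n=O(\ln^3n).
\end{equation}
Thus $(\epsilon_n)$ is tame.

For $z\in\Real^d$, we have $z(A_n-A)=\pi_{n+1}B^z(Y_n)$, where $B^z(y)=D_y(\ones'z)-\ones'zA$. This function is bounded, and $\E_\mu[\pi_1B^z(Y_0)]=0$. Repeat the construction with $B^z$ in place of $B$ and with $\tM=0$. Then \eqref{e:eps}, \eqref{e:R}, (F1) and (F2) prove (a).

\textbf{Step 3: The covariance over a block.}
Let $\ell=\ell_n=\lceil\ln^7n\rceil$ and $X=\sum_{k=n}^{n+\ell-1}\pi_{k+1}\xi_k$. By \eqref{e:H}, the terms $\pi_{k+1}\tM_{k+1}$ are $(\cH_k)$-martingale differences, whereas the $G_k$ are $\cH_0$-measurable. Hence $\E[X'X|\cF_n]$ is the sum of two matrices. The first is the conditional second moment matrix of $\sum G_k$, which is $\ell(\Gamma_Y+o(1))$ by \eqref{e:GY}. The second is
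\[
\sum_{k=n}^{n+\ell-1}\E\Big[\sum_{i,j}\pi_{k+1}(i)\pi_{k+1}(j)\,\E[\tM_{k+1}(i)'\tM_{k+1}(j)|\cF_k]\ \Big|\ \cF_n\Big].
\]
If the inner expectation is replaced by $S_{ij}(Y_k)$, this becomes $\ell(\Gamma_M+o(1))$, by the Markov property and $\cA_1$. The replacement costs at most $\ell\,\E[\sup_{k\ge n}\delta_k|\cF_n]$. For each fixed $p$, bounded martingale convergence gives
\[
\limsup_{n\to\infty}\E\big[\sup_{k\ge n}\delta_k\,\big|\,\cF_n\big]\le\sup_{k\ge p}\delta_k\quad\text{a.s.}
\]
So the cost is $o(\ell)$ on $\Omega_0$, and $\E[X'X|\cF_n]=\ell(\Gamma+o(1))$ there.

Next, $\Theta_{n+\ell}\le\Theta_n+\sum_{k=n+1}^{n+\ell}\tau(W_{k,n+\ell})$. Lemma~\ref{l:gossip}, the bound $\tau^2\le\tau$ and Minkowski's inequality give $\E[\Theta_{n+\ell}^2|\cF_n]^{1/2}\le\Theta_n+C$. By \eqref{e:R},
\[
\E[|R_{n+\ell}-R_n|^2|\cF_n]=O(\ln^6n)=o(\ell).
\]
Since $N_{n+\ell}-N_n=X+R_{n+\ell}-R_n$, Cauchy--Schwarz and the orthogonality of martingale increments show that
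\begin{equation}
\label{e:block}
\bar V_n:=\frac1{\ell_n}\,\E\Big[\sum_{k=n}^{n+\ell_n-1}V_k\,\Big|\,\cF_n\Big]\longrightarrow\Gamma\quad\text{a.s.\ on }\Omega_0 .
\end{equation}

\textbf{Step 4: Part (b).}
Let $k_0=3$ and $k_{j+1}=k_j+\ell_{k_j}$. For $k=k_{j+1}-1$, put $v_k=\sum_{i=k_j}^{k_{j+1}-1}(V_i-\bar V_{k_j})$, and put $v_k=0$ for all other $k$. This is a martingale difference sequence for the filtration that equals $\cF_{k_j}$ on $[k_j,k_{j+1})$. Its $j$-th nontrivial term has the predictable bound
\[
C\ell_{k_j}c_{k_{j+1}}^2(\Theta_{k_j}+\ell_{k_j})^2=O(\ln^{23}k_j).
\]
So $[v]_1=0$ by (F2). For $k\in[k_j,k_{j+1})$, write
\[
V_k-\Gamma=v_k+(\bar V_{k_j}-\Gamma)+(V_k-\bar V_{k_j}-v_k).
\]
The second term tends to $0$ by \eqref{e:block}. The third sums to zero over each block, so its partial sums are $O(\ln^{23}k)$ and (F1) applies. This proves (b).

\textbf{Step 5: Part (c).}
By \eqref{e:eps} and $\pi_{n+1}\Pi=\pi_{n+1}$,
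\[
\eta_k=\pi_{k+1}(\hM_{k+1}-\tM_{k+1})-(R_{k+1}-R_k).
\]
The last bracket is handled by (F1). Define
\[
M^{\rm med}_{k+1}=\hM_{k+1}\ind\{c_k<\|\hM_{k+1}\|\le1/r_k\},\qquad
M^{\rm big}_{k+1}=\hM_{k+1}\ind\{\|\hM_{k+1}\|>1/r_k\}.
\]
On $\Omega_0$, for large $k$,
\[
\hM_{k+1}-\tM_{k+1}=(M^{\rm med}_{k+1})^\circ+M^{\rm big}_{k+1}-\E[M^{\rm big}_{k+1}|\cF_k].
\]
By \eqref{e:UI}, the last term has norm at most $r_kK\,\E[Z^2;Z>1/r_k]=o(r_k)$. We treat the other two in turn.

\emph{Medium terms.} For $n\le k<n[1]$, each coordinate of $\alpha_k\pi_{k+1}(M^{\rm med}_{k+1})^\circ$ is an $(\cH_k)$-martingale difference bounded by $C_2\alpha_n/r_n$, with $C_2$ deterministic. By \eqref{e:H} and \eqref{e:UI}, its predictable variation over the window is $o(\alpha_n)$ on $\Omega_0$. Fix $\delta>0$. By Freedman's inequality, the probability that a partial sum exceeds $\delta r_n$ in modulus while the variation is at most $\varepsilon\alpha_n$ is at most
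\[
2\Big(\frac{\me\,\varepsilon}{C_2\delta}\Big)^{2\delta\ln t_n/C_2}.
\]
For a small enough $\varepsilon$, this is at most $2t_n^{-2}$, which is summable along a $1$-grid. As $\delta$ is arbitrary, the medium terms have $[\,\cdot\,]_r=0$ a.s.\ on $\Omega_0$.

\emph{Big terms, Type $1$.} Here $\sum_{k\le n}\alpha_k/r_k\le C\sqrt{n/\ln\ln n}\le C/r_n$. By \eqref{e:UI},
\[
\sum_k\frac{\alpha_k}{r_k}\E[\|M^{\rm big}_{k+1}\|\,|\cF_k]\le K\,\E\Big[Z\sum_{k:\,1/r_k<Z}\frac{\alpha_k}{r_k}\Big]\le CK\,\E Z^2<\infty .
\]
Thus $\sum_k\alpha_k\|M^{\rm big}_{k+1}\|/r_k<\infty$ a.s.\ on $\Omega_0$. By \eqref{e:window}, the big terms have $[\,\cdot\,]_r=0$.

\emph{Big terms, Type $\gamma$.} On $\Omega_0$,
\[
\sum_{n\le k<n[1]}\Pr(M^{\rm big}_{k+1}\ne0\,|\cF_k)\le K\,\E Z^b\sum_{n\le k<n[1]}r_k^b=O(r_n^b/\alpha_n).
\]
This is eventually at most $n^{-c}$ with $c=\gamma(b-2)/4$. By Lemma~\ref{l:count}, each late window contains fewer than $2/c$ nonzero big terms. By \eqref{e:gauge}, each of them contributes at most $(CJ_w+o(1))w_l$ to a window sum ending at $l$. So the big terms have $[\,\cdot\,]_w\le CJ_w$.

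None of the exceptional null sets depends on $w$. This proves (c). \qed

\subsection{Agreement Error Results: Proof of Lemma~\ref{l:LIL}}

We use the classical exponential tilting argument, with a stopping rule that avoids any need for a rate in the convergence of the covariances. Let $\Omega_1=\{[(V_n-\Gamma)]_1=0\}$. All parameters below may be restricted to countable dense sets.

\textbf{Step 1: Exponential moments.}
Fix $T,\varepsilon>0$ and a continuous $F:[0,T]\to\Real^{d\times d}$. Given a large $n$, let $L=\ln t_n$. For $n\le l\le n[T]$, put
\[
U_{n,l}=\frac1{r_n}\sum_{k=n}^{l-1}\alpha_k\epsilon_{k+1}F(t_k-t_n),\qquad
\Lambda_{n,l}=\sum_{k=n}^{l-1}\frac{\alpha_k^2}{\alpha_n}F(t_k-t_n)'V_kF(t_k-t_n).
\]
Thus $\Lambda_{n,\cdot}$ is $2L$ times the predictable variation of $U_{n,\cdot}$. Consider the positive semidefinite matrix measure on $[0,T]$ with mass $\alpha_kV_k$ at $t_k-t_n$. On $\Omega_1$, its distribution function converges uniformly to $s\Gamma$. With \eqref{e:window}, this gives
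\begin{equation}
\label{e:Lambda}
\Lambda_{n,n[T]}\longrightarrow H:=\int_0^T\me^{-2\zeta s}F(s)'\Gamma F(s)\,ds\quad\text{on }\Omega_1 .
\end{equation}
Let $H_\varepsilon=H+\varepsilon\Id$. Let $\sigma$ be the first $l\in[n,n[T])$ at which $\kappa_l>\ln^4l$ or $\Lambda_{n,l+1}\not\preceq H_\varepsilon$, and let $\sigma=n[T]$ if there is none. Then $\sigma$ is a stopping time, and $\Lambda_{n,\sigma}\preceq H_\varepsilon$ always. Almost surely on $\Omega_1$, $\sigma=n[T]$ for all large $n$.

For fixed $u\in\Real^d$, define
\[
\cZ_l(u)=\exp\big(L\,[\,2uU_{n,l\wedge\sigma}'-u\Lambda_{n,l\wedge\sigma}u'\,]\big).
\]
The increments of $2LuU_{n,l\wedge\sigma}'$ are bounded by $C|u|r_n\ln^4n$, which tends to $0$. A centered variable $X$ with $|X|\le y\le1$ satisfies $|\ln\E\me^X-\frac12\E X^2|\le Cy\,\E X^2$. Applying this conditionally to each increment, and using $\Lambda_{n,\sigma}\preceq H_\varepsilon$, we find that
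\begin{equation}
\label{e:mart}
\cZ_l(u)\text{ is within a factor $\me^{\pm o(L)}$ of a positive martingale equal to $1$ at $l=n$.}
\end{equation}
The term $o(L)$ is deterministic and uniform in $l$.

\textbf{Step 2: Upper bound.}
Let $u\ne0$ and $c>0$. Apply \eqref{e:mart} and Doob's inequality to $su$, where $s=c/(uH_\varepsilon u')$. This gives
\[
\Pr\big(\max_{l\le\sigma}uU_{n,l}'>c\big)\le t_n^{-c^2/(uH_\varepsilon u')+o(1)} .
\]
If $c^2>uH_\varepsilon u'$, the right side is summable along any $\delta$-grid $(n_j)$. Letting $\varepsilon\downarrow0$, we obtain
\begin{equation}
\label{e:upper}
\limsup_{j\to\infty}\ \max_{n_j\le l\le n_j[T]}uU_{n_j,l}'\le\sqrt{uHu'}\quad\text{a.s.\ on }\Omega_1 .
\end{equation}

\textbf{Step 3: Lower bound.}
Let $uHu'<1$. Write $U$, $\Lambda$ and $\cZ$ for the values at time $\sigma$, and let
\[
\cG_n=\{|U-u\Lambda|_\infty\le\varepsilon\}\in\cF_{n[T]} .
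\]
For any $v\in\Real^d$,
\[
\cZ(u+v)=\cZ(u)\exp\big(L\,[\,2v(U-u\Lambda)'-v\Lambda v'\,]\big).
\]
Put $c=\varepsilon/|H_\varepsilon|$, and let $v$ range over the $2d$ signed coordinate vectors of length $c$. Outside $\cG_n$, one of them makes the last bracket at least $2c\varepsilon-c^2|H_\varepsilon|=c\varepsilon$. By \eqref{e:mart},
\[
\E[\cZ(u);\cG_n^{\,\mathsf c}\,|\cF_n]\le2d\,\me^{-c\varepsilon L+o(L)},\qquad\text{and so}\qquad\E[\cZ(u);\cG_n|\cF_n]\ge\me^{-o(L)} .
\]
On $\cG_n$, we have $\cZ(u)\le\exp(L[uH_\varepsilon u'+2\varepsilon|u|_1])$. For small $\varepsilon$, this bracket is below $1$. Then $\Pr(\cG_n|\cF_n)\ge1/t_n$ for all large $n$.

Along a $T$-grid these bounds have a divergent sum. By the conditional Borel--Cantelli lemma, $\cG_n$ a.s.\ occurs infinitely often. Combining this with \eqref{e:Lambda} and letting $\varepsilon\downarrow0$, we see that $uH$ is a limit point of $U_{n,n[T]}$, a.s.\ on $\Omega_1$. The points $uH$ with $u$ rational and $uHu'<1$ are dense in $\cK(H)$. Therefore
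\begin{equation}
\label{e:lower}
\text{a.s.\ on $\Omega_1$, every point of $\cK(H)$ is a limit point of }U_{n,n[T]} .
\end{equation}

\textbf{Step 4: Boundedness and \eqref{e:equi}.}
Take $F=\Id$ and $T=\delta\le1$, so that $H\preceq\delta\Gamma$. Apply \eqref{e:upper} to the signed coordinate vectors, and cover each window by two grid windows. This yields
\[
\limsup_{n\to\infty}\ \max_{n\le l\le n[\delta]}\frac1{r_n}\Big|\sum_{k=n}^{l-1}\alpha_k\epsilon_{k+1}\Big|\le C\sqrt\delta .
\]
We can write $\me^{-\alpha_nA}=\Id-\alpha_n\tA_n$ with $\tA_n\to A$. The case $\delta=1$ and Lemma~\ref{l:stab} then give $\limsup|\psi_n|/r_n\le C_3$ for a deterministic $C_3$. Since $\psi_l-\psi_n$ differs from $\sum_{k=n}^{l-1}\alpha_k\epsilon_{k+1}$ by at most $C\sum_{k=n}^{l-1}\alpha_k|\psi_k|$, \eqref{e:equi} follows.

\textbf{Step 5: The limit points.}
Take $F(s)=\me^{\zeta T}\me^{-(T-s)A}$. Then $H$ equals
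\[
\Sigma_T=\int_0^T\me^{-s(A-\zeta\Id)'}\Gamma\,\me^{-s(A-\zeta\Id)}\,ds,
\]
which increases to $\Sigma$ as $T\to\infty$. Unroll the recursion for $\psi$ from $n$ to $n[T]$, and replace each $t_{n[T]}-t_{k+1}$ by $T-(t_k-t_n)$. The two differ by $O(\alpha_n)$, so the resulting error is $O(\alpha_n\ln^4n)=o(r_n)$. By \eqref{e:window} and Step 4,
\[
\frac{\psi_{n[T]}}{r_{n[T]}}=\frac{\psi_n}{r_n}\,\me^{-T(A-\zeta\Id)}+U_{n,n[T]}+o(1).
\]
The first term on the right has upper limit at most $\varepsilon_T=C_3|\me^{-T(A-\zeta\Id)}|$ in norm, and $\varepsilon_T\to0$ as $T\to\infty$.

By \eqref{e:lower}, each point of $\cK(\Sigma_T)$ is within $\varepsilon_T$ of a limit point of $\psi_n/r_n$. The set of limit points is closed and $\Sigma_T^{1/2}\to\Sigma^{1/2}$, so this set contains $\cK(\Sigma)$.

Conversely, let $(n_j)$ be a $\delta$-grid with $\delta\le1/2$. Every large $n$ lies in $[p,p[2\delta]]$ for some $p=n_j[T]$. For a unit vector $u$, \eqref{e:upper}, \eqref{e:equi} and \eqref{e:window} therefore give
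\[
\limsup_{n\to\infty}u\psi_n'/r_n\le\sqrt{u\Sigma u'}+\varepsilon_T+C\sqrt\delta .
\]
Let $\delta\downarrow0$ and $T\to\infty$. Since $u\mapsto\sqrt{u\Sigma u'}$ is the support function of $\cK(\Sigma)$, every limit point lies in $\cK(\Sigma)$. \qed

\subsection{Agreement Error Results: Proof of Lemma~\ref{l:stab}}

Let $\Phi_{k,l}=(\Id-\alpha_k\tA_k)\cdots(\Id-\alpha_{l-1}\tA_{l-1})$. Choose $\hat\lambda\in(\lambda,\lambda_{\min})$, and choose $T$ so that $|\me^{-sA}|\le\frac12\me^{-\hat\lambda s}$ for $s\ge T$. For $k\le l\le k[T]$, telescoping gives
\[
\Phi_{k,l}-\me^{-(t_l-t_k)A}=\sum_{j=k}^{l-1}\Phi_{k,j}\big[\alpha_j(A-\tA_j)+O(\alpha_j^2)\big]\me^{-(t_l-t_{j+1})A}.
\]
For large $k$, both outer factors have norm and total variation in $j$ at most $C$. By summation by parts and $[(\tA_n-A)]_1=0$, the right side tends to $0$ uniformly as $k\to\infty$. Hence $|\Phi_{k,k[T]}|\le\me^{-\hat\lambda(t_{k[T]}-t_k)}$ for large $k$. Iterating, we find $n_0$ such that
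\[
|\Phi_{k,l}|\le C\me^{-\hat\lambda(t_l-t_k)},\qquad l\ge k\ge n_0 .
\]

Let $c>[v]_w$. Enlarge $n_0$ so that, from $n_0$ on, \eqref{e:gauge} holds and the maxima defining $[v]_w$ are at most $c$. Put $n_{j+1}=n_j[1]$ and $l_j=\min(n_{j+1},n)$. Then
\[
\Delta_n=\Delta_{n_0}\Phi_{n_0,n}+\sum_{j:\,n_j<n}\Big(\sum_{k=n_j}^{l_j-1}\alpha_kv_k\Phi_{k+1,l_j}\Big)\Phi_{l_j,n}.
\]
By \eqref{e:gauge}, the first term is $o(w_n)$. By summation by parts and \eqref{e:gauge}, the $j$-th inner sum is at most $Cc\,w_{l_j}$ in norm. One more use of \eqref{e:gauge} gives
\[
\frac{|\Delta_n|}{w_n}\le o(1)+Cc\sum_{j:\,n_j<n}\me^{-(\hat\lambda-\lambda)(t_n-t_{l_j})}\le o(1)+Cc .
\]
Let $c\downarrow[v]_w$. \qed

\subsection{Proof of Corollary~\ref{c:iid}}
\label{a:iid}

As $s\to\infty$, the number of $n$ with $r_n/\alpha_n<s$ is of exact order $(s^2/\ln s)^{1/\gamma}$ if $\gamma<1$, and $s^2/\ln\ln s$ if $\gamma=1$. So, for any $c>0$, the series $\sum_n\Pr(\alpha_n\|M_1\|>cr_n)$ converges exactly when the first expectation in the relevant line of \eqref{e:moment} is finite. By the two Borel--Cantelli lemmas, $J_r=0$ a.s.\ in that case, and $J_r=\infty$ a.s.\ otherwise.

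If \eqref{e:moment} holds, then $\cA_4$ holds on the whole space with $Z=\|\Pi M_1\|$, and Theorem~\ref{t:main}(i) applies.

Conversely, suppose that $\|e_n\|=O(r_n)$ with positive probability. By \eqref{e:jump}, $J_r<\infty$ on this event, so the first expectation in \eqref{e:moment} is finite. It remains to show that $\E\|\Pi M_1\|^2<\infty$ when $\gamma=1$. We use Feller's symmetrization argument \cite{Fe}.

On the event in question, the identity \eqref{e:z}, which does not use $\cA_4$, reads
\[
\pi_{k+1}(B(Y_k)+M_{k+1})=(z_{k+1}-z_k)/\alpha_k+O(r_k).
\]
Sum by parts, using $z_k=O(r_k)$ and $\sqrt{\alpha_k}\,(\alpha_k^{-1}-\alpha_{k-1}^{-1})\le2(\alpha_k^{-1/2}-\alpha_{k-1}^{-1/2})$. This gives
\begin{equation}
\label{e:sum}
\sum_{k<n}\pi_{k+1}(B(Y_k)+M_{k+1})=O(\sqrt{n\ln\ln n}).
\end{equation}
By $\cA_1$, the invariant law is unique, so the stationary chain is ergodic. Birkhoff's theorem gives $n^{-1}\sum_{k\le n}\pi_k'\pi_k\to\Xi:=\E_\mu[\pi_0'\pi_0]$ a.s. By Fubini's theorem, we may fix a path of $(Y_n)$ for which this limit holds and \eqref{e:sum} has positive probability.

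Let $(M^s_k)$ be the difference of two independent copies of $(M_k)$. Fix a coordinate vector $u\in\Real^d$, and put $X_k=\pi_kM^s_ku'$. These variables are independent and symmetric. With positive probability, both copies satisfy \eqref{e:sum}. By the zero--one law, $\limsup|\sum_{k\le n}X_k|/\sqrt{2n\ln\ln n}$ therefore equals a finite constant $c$ a.s.

For $s>0$, let $\bar X_k=X_k\ind\{\|M_k^s\|\le s\}$. By symmetry, $(2\bar X_k-X_k)$ has the same law as $(X_k)$. Since $\bar X_k$ is the average of these two sequences, its upper limit is also at most $c$. Kolmogorov's LIL now gives
\[
\E\big[u(M_1^s)'\,\Xi\,M_1^su';\ \|M_1^s\|\le s\big]\le c^2 .
\]
The matrices $\Xi$ and $\Pi$ have the same range, so $\Xi$ dominates a positive multiple of $\Pi$. Removing the truncation and summing over $u$ yields $\E\|\Pi M_1^s\|^2<\infty$. By Fubini's theorem, $\E\|\Pi M_1\|^2<\infty$. \qed

\end{document}
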